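# On the Limits of Step-Size Tuning for an Accelerated Nash Equilibrium Seeking Algorithm with Information Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the rates that Huang and Hu proved for delayed accelerated gradient play (AGD+) in smooth convex potential games can be improved by changing the step sizes. We take Euclidean regularizers and bounded strategy spaces, and let the feedback of iteration $t$ be delayed by up to $Dt^\alpha$. Performance is the worst-case potential gap at iteration $k$ over games of any dimension. For every predetermined positive step-size sequence, however long or irregular its steps, this gap is at least of order $k^{\alpha-1}$, $1/\log k$, and $1/\log\log k$ for $\alpha<1$, $\alpha=1$, and $\alpha>1$, respectively. An explicit sequence attains these orders. In particular, delays of one iteration limit AGD+ to the rate $1/k$ under every such tuning. Finally, an explicit family of two-player games shows that the step sizes of Huang and Hu do incur the extra iterated logarithms in their bounds, once the leading coefficient exceeds a threshold.

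## I. INTRODUCTION

In a potential game [2], one function records the effect of every unilateral deviation. When this function is smooth and convex, Nash equilibrium (NE) seeking amounts to minimizing it, and each player can run its own block of a first-order method. Huang and Hu [1] did this with the accelerated method AGD+ of [3], which gives a potential gap of $O(1/k^2)$.

Delayed feedback changes the picture. In [1], the gradient generated at iteration $t$ may be late by $Dt^\alpha$ iterations, and each player keeps moving with the newest gradient it holds. The rates proved there for sublinear, linear, and superlinear delays are
$$O(k^{\alpha-1}),\qquad O\Big(\frac{\log\log k}{\log k}\Big),\qquad O\Big(\frac{\log\log\log k}{\log\log k}\Big).$$
They concern particular step sizes, and their proofs bound each delay error by its norm, which ignores any cancellation. This leaves two questions. Can another step-size sequence recover part of the acceleration? Do the iterated logarithms in the numerators belong to the algorithm or to its analysis?

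*Related Work:* For a constant delay $d$, Arjevani et al. [4] proved a lower bound of order $d^2/k^2$ for gradient-span methods. They observed that an accelerated method attains it by waiting for each gradient. A bound for all algorithms therefore cannot explain the slower rates of [1]. Gürbüzbalaban et al. [5] showed that the Nesterov and heavy-ball iterations with constant parameters lose acceleration on strongly convex quadratics under a fixed delay, and restored it with a different extrapolation.

Wu et al. [6] obtained the orders $k^{\alpha-1}$ and $1/\log k$ for two non-accelerated methods. They argued optimality for those methods by releasing feedback in batches, which turns them into gradient descent. We borrow these batches, although the reduction fails in the presence of momentum.

Arbitrary step sizes are harder to exclude. Long steps accelerate plain gradient descent [7]. For the undelayed heavy-ball method with arbitrary schedules, Ma and Zhang [8] proved the lower bound $\Omega(k^{-(1+\sqrt5)/2}/\log k)$, which is well below $1/k$. Goujaud et al. [9] excluded acceleration of the constant-parameter heavy-ball method by prescribing a cycle and finding a function that produces it. We also prescribe a trajectory first, and realize it by the interpolation theorem of [10].

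*Our Contributions:* We work with Euclidean regularizers and bounded strategy spaces, and allow the worst-case game to depend on the horizon $k$. Let $R(k)$ count the consecutive maximal delays needed to cover $k$ iterations. Our main result is a lower bound of order $1/R(k)$ for the algorithm of [1], for every $k$ and every predetermined positive step-size sequence. No monotonicity or upper bound on the steps is assumed. We then match it up to an absolute constant. Thus the sublinear rate of [1] cannot be improved by tuning, while the other two can be improved by exactly their numerators. Lastly, we show that these numerators do occur for the step sizes of [1] when their leading coefficient is large enough.

*Basic Notations:* Norms are Euclidean or Hilbert norms, $\Pi_{\mathcal X}$ is the projection onto $\mathcal X$, and $s_+=\max\{s,0\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences. A vector is $O(s)$ if its norm is.

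## II. PRELIMINARIES

### A. Problem setup

Each of finitely many players chooses $x^i\in\mathcal X_i\subset\mathbb R^{n_i}$. The partial gradient of player $i$'s cost is $\nabla_i\Phi$, where $\Phi$ is the potential. In our examples, all costs can be taken equal to $\Phi$.

**Assumption 1.** The sets $\mathcal X_i$ are nonempty, compact, and convex, and $\mathcal X=\prod_i\mathcal X_i$ has diameter at most $\Delta$. On $\mathcal X$, the potential is convex and its gradient is $L$-Lipschitz.

**Assumption 2.** The feedback $\nabla_i\Phi(x_t)$ has delay $0\le d^i_t\le Dt^\alpha$, where $D>0$ and $\alpha\ge0$.

As in [1], this feedback is usable from iteration $t+\lceil d^i_t\rceil$. Hence every integer lag from $0$ to $\lceil Dt^\alpha\rceil$ is possible.

### B. The algorithm and its worst-case error

Fix a positive sequence $\mathbf a=(a_t)$ and put $A_t=\sum_{j\le t}a_j$, $A_0=0$. Let $s^i(t)=\max(\{1\}\cup\{j:j+d^i_j\le t\})$ be the newest timestamp held by player $i$. With regularizers $\frac12\|x^i\|^2$, Algorithm 2 of [1] starts from $z_0=v_0=x_0\in\mathcal X$ and $y_0=0$. For $t\ge1$, it computes
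$$
\begin{aligned}
A_tx_t&=A_{t-1}y_{t-1}+a_tv_{t-1},\\
z^i_t&=z^i_{t-1}-a_t\nabla_i\Phi(x_{s^i(t)}),\qquad v_t=\Pi_{\mathcal X}(z_t),\\
A_ty_t&=A_{t-1}y_{t-1}+a_tv_t.
\end{aligned}\tag{1}
$$

**Definition 1.** The *worst-case error* $\mathcal W_k(\mathbf a)$ is the supremum of $\Phi(y_k)-\min_{\mathcal X}\Phi$ over all games, initial points, and delays satisfying Assumptions 1 and 2.

**Definition 2.** Let $\tau_1=1$ and $\tau_{j+1}=\tau_j+\lceil D\tau_j^\alpha\rceil$. The $j$-th *epoch* is $\mathcal I_j=\{\tau_j,\dots,\tau_{j+1}-1\}$, and $R(k)$ is the index of the epoch containing $k$.

The *weight* of a set of iterations is the sum of their step sizes. We write $B_j$ for the weight of $\mathcal I_j$.

For $\alpha=0$ we have $R(k)=\lceil k/\lceil D\rceil\rceil$. For $0<\alpha<1$, $\alpha=1$, and $\alpha>1$, the increments of $\tau_j^{1-\alpha}$, $\log\tau_j$, and $\log\log\tau_j$ converge, respectively. This gives
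$$R(k)\sim\frac{k^{1-\alpha}}{D(1-\alpha)},\qquad R(k)\sim\frac{\log k}{\log(1+D)},\qquad R(k)\sim\frac{\log\log k}{\log\alpha}.\tag{2}$$

## III. NASH EQUILIBRIUM SEEKING WITH ARBITRARY STEP SIZES

### A. A lower bound for every tuning

The step sizes in the next theorem may depend on $k,L,\Delta,D$, and $\alpha$. They need not satisfy the condition $a_t^2/A_t\le1/L$ of [1, Thms. 1 and 2].

**Theorem 1.** There is an absolute constant $c>0$ such that, for all $D>0$, $\alpha\ge0$, $k\ge1$, and every positive sequence $\mathbf a$,
$$\mathcal W_k(\mathbf a)\ge c\,\frac{L\Delta^2}{R(k)}.$$
The bound already holds for games with at most two players, total dimension at most $k+1$, and identical delays for the players.

*Proof:* See Appendix B.

The construction sets the iterates oscillating and uses stale gradients to feed energy into the oscillation. The main difficulty is that an epoch may put almost all its weight on one iteration. On a quadratic potential, the leading gain and loss of energy then cancel.

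We therefore perturb a quadratic near each query, which is compatible with convexity provided the trajectory stays away from its own past. A continuum of frequencies ensures this. The oscillation is started by letting a scalar player bounce off a penalty wall. The bounce is timed so that every later step is short compared with the period of the oscillation.

### B. A matching upper bound

**Theorem 2.** Put $\tau_0=1$ and $B_0=0$. For every positive sequence $\mathbf a$,
$$\mathcal W_k(\mathbf a)\le\frac{\Delta^2}{A_k}\Big(\frac12+2L\sum_{j=1}^{R(k)}\frac{B_j(B_{j-1}+B_j)}{A_{\tau_{j-1}}}\Big).\tag{3}$$
In particular, let $a_1=1/L$, and let $a_t=j/(4L|\mathcal I_j|)$ for $t\ge2$ in $\mathcal I_j$. Then $a_t^2/A_t\le1/L$, and $\mathcal W_k(\mathbf a)\le CL\Delta^2/R(k)$ for all $k$.

*Proof:* See Appendix C.

Combining the two theorems with (2) answers the first question.

**Corollary 1.** Up to absolute constants, $\inf_{\mathbf a}\mathcal W_k(\mathbf a)$ equals $L\Delta^2/R(k)$. For fixed $L,\Delta,D,\alpha$, it is $\Theta(k^{\alpha-1})$ if $\alpha<1$, $\Theta(1/\log k)$ if $\alpha=1$, and $\Theta(1/\log\log k)$ if $\alpha>1$.

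Players who know $D$ and $\alpha$ could instead take one accelerated step per epoch, as in [4], and obtain $O(L\Delta^2/R(k)^2)$. Hence, for a given accuracy, even the best tuning of (1) needs quadratically more epochs than waiting does.

## IV. CASE STUDY: THE ITERATED LOGARITHMS

The step sizes used in [1] for $\alpha\ge1$ give asymptotically equal weight to all epochs. To test such sequences, consider two scalar players with potential
$$\Phi(x,u)=\frac{\lambda x^2}{u}+\sigma u,\qquad (x,u)\in[-1,1]\times[1,2].\tag{4}$$
For $\lambda,\sigma>0$, the equilibrium is $(0,1)$. Delays keep the first player oscillating, which pushes the second player toward $u=2$. The second player's dual variable remembers all past pushes, so it stays at the wrong endpoint after the oscillation has become small.

**Theorem 3.** Suppose that $B_j\to B<\infty$, $LB\ge16$, and $\limsup_ta_t\le B/16$. Then, as $k\to\infty$,
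$$\mathcal W_k(\mathbf a)=\Theta\Big(\frac{\log R(k)}{R(k)}\Big),$$
with constants depending on $\mathbf a,L,\Delta,D,\alpha$. The lower bound is attained by a rescaling of (4) in which only $\sigma$ depends on $k$.

*Proof:* See Appendix D.

**Corollary 2.** For the step sizes of [1], the following hold.

(i) If $\alpha=1$, $a_t=a_0/t$, and $La_0\log(1+D)\ge16$, then $\mathcal W_k=\Theta(\log\log k/\log k)$.

(ii) If $\alpha>1$, $a_t=a_0/((t+1)\log(t+1))$, and $La_0\log\alpha\ge16$, then $\mathcal W_k=\Theta(\log\log\log k/\log\log k)$.

(iii) If $\alpha=0$, $a_t=1/L$, and $D\ge16$, then $\mathcal W_k=\Theta(\log k/k)$.

*Proof:* Apply Theorem 3 with $B=a_0\log(1+D)$, $B=a_0\log\alpha$, and $B=\lceil D\rceil/L$. ∎

Corollaries 1 and 2 of [1] allow any $a_0>0$, so their rates are sharp as worst-case bounds. Part (iii) concerns the endpoint $\alpha=\beta=0$ of [1, Thm. 2], where $a_t=a_0t^\beta$. That theorem includes this endpoint, although its proof treats $\beta>0$. At the endpoint, the bound $O(1/k)$ does not hold uniformly over games.

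## V. CONCLUSIONS

With Euclidean regularizers, the best worst-case error of delayed AGD+ over predetermined step sizes has order $L\Delta^2/R(k)$. The logarithmic factors in [1] can occur for the step sizes proposed there, and increasing epoch weights remove them.

Several questions remain. Our hard games depend on the horizon, and the dimension in Theorem 1 grows with it. We have not treated entropic regularizers, random or feedback-dependent step sizes, or coefficients $a_0$ below the thresholds of Corollary 2.

## APPENDIX

### A. Technical Lemmas

Replacing $(\mathcal X,\Phi)$ by $(s\mathcal X,s^2\Phi(\cdot/s))$ dilates the iterates of (1) by $s$. Multiplying $\Phi$ by $s$ and dividing $\mathbf a$ by $s$ leaves them unchanged. For Theorem 1 we may therefore take $L=\Delta=3$.

**Lemma A.1.** Let $(q_i,e_i,\hat p_i)$ be finitely many points, vectors, and values in a Hilbert space. Suppose that, for some $\lambda>0$ and all $i,j$,
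$$\|e_i-e_j\|\le\tfrac\lambda8\|q_i-q_j\|,\qquad |\hat p_i-\hat p_j-\langle e_j,q_i-q_j\rangle|\le\tfrac\lambda8\|q_i-q_j\|^2.\tag{5}$$
Then some convex $2\lambda$-smooth function $G$ satisfies $G(q_i)=\hat p_i+\frac\lambda2\|q_i\|^2$ and $\nabla G(q_i)=e_i+\lambda q_i$.

*Proof:* By [10, Thm. 4], finite data $(q_i,g_i,f_i)$ in a Euclidean space come from a convex $L'$-smooth function if and only if
$$f_i-f_j-\langle g_j,q_i-q_j\rangle\ge\|g_i-g_j\|^2/(2L')\quad\text{for all }i,j.$$
For our data and $L'=2\lambda$, the left side is at least $\frac38\lambda\|q_i-q_j\|^2$ and the right side is at most $\frac{81}{256}\lambda\|q_i-q_j\|^2$. Interpolate on the span of the data and compose with the orthogonal projection. ∎

**Lemma A.2.** Suppose that, for $T<t\le T^+$, a block of the iterates satisfies $z_t=z_{t-1}-a_tg$ and $v_t=\nabla\mathcal K(z_t)$, with $\mathcal K$ convex. Write $g=Q(y_T+o)+e$ with $Q$ self-adjoint. Let $S=A_{T^+}-A_T$, $\delta=y_{T^+}-y_T$, and $p^+=p+\langle e,\delta\rangle+J$, where $p,J\in\mathbb R$. Put
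$$E=A_T\big(\tfrac12\langle Qy_T,y_T\rangle+p\big)+\mathcal K(z_T),$$
and define $E^+$ likewise from $T^+$ and $p^+$. Then
$$
\begin{aligned}
E^+-E={}&-\Gamma+S\big(\tfrac12\langle Qy_T,y_T\rangle+p-\langle g,y_T\rangle\big)\\
&+A_{T^+}\big(\tfrac12\langle Q\delta,\delta\rangle-\langle Qo,\delta\rangle+J\big),
\end{aligned}
$$
where $\Gamma=\sum_t[\mathcal K(z_{t-1})-\mathcal K(z_t)-\langle v_t,z_{t-1}-z_t\rangle]\ge0$.

*Proof:* The quantity $\frac12\langle Qy,y\rangle+p$ increases by $\langle g-Qo,\delta\rangle+\frac12\langle Q\delta,\delta\rangle+J$. Moreover, $A_{T^+}\delta=\sum_ta_tv_t-Sy_T$ and $\mathcal K(z_{T^+})-\mathcal K(z_T)=-\Gamma-\sum_ta_t\langle g,v_t\rangle$. Substitute these into $E^+-E$. ∎

**Lemma A.3.** Let $L=\Delta=3$ and $A=A_k$. Then $\mathcal W_k\ge1/(4A)$. Also, $\mathcal W_k\ge c(a_t/A)^2$ for every $t\le k$ with $A_t\ge A/2$.

*Proof:* For $\Phi(u)=u/(2A)$ on $[0,1]$, started at $1$, all $v_j$ with $j\le k$ are at least $1/2$. This proves the first bound.

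For $\Phi(u)=-u/A$ on $[0,1]$, started at $0$, the sequence $y_j$ increases and
$$x_j\le y_j=\frac{A_j^2+\sum_{i\le j}a_i^2}{2AA_j}\le v_j=\frac{A_j}{A}\qquad(1\le j\le k).\tag{6}$$
If some step up to $k$ is at least $A/4$, replace $t$ by the index of a largest such step. Then $v_t-y_{t-1}\ge a_t/A\ge1/4$. Otherwise, (6) gives $v_t-y_{t-1}\ge(A_t-A/4)/(2A)\ge1/8$. In both cases, $d=y_t-y_{t-1}$ satisfies $P:=A_td\ge a_t/8$.

Let $\bar u=y_{t-1}$ and $S=A-A_t$. On $[0,1]^2$, start from the origin with
$$\Phi(u,w)=-u/A+\tfrac12\ell_+^2+\tfrac\sigma2w^2,\qquad \ell=u-w-\bar u.$$
Give message $t+1$ lag zero and all other messages lag one. The first $t$ iterations follow (6) with $w=0$, so $\ell(x_{t+1})\ge\ell(y_t)=d$.

For $t<j\le k$, both $x_j$ and $y_j$ are convex combinations with coefficient $A_t/A_j$ on $y_t$. Their $w$-coordinates are thus at most $S/A$. They also satisfy $\ell\ge d/2$ whenever $A_j-A_t\le P/4$.

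If $S\le P/4$, take $\sigma=0$. Comparison with the origin shows that the gap is at least $d^2/8-1/A$.

If $S>P/4$, take $\sigma=P^2/(32S^2)\le1/2$, and let $j_1$ be the first index with $A_{j_1}-A_t\ge P/8$. Iterations $t+1,\dots,j_1$ use points with $\ell\ge d/2$. Hence, for $j_1\le j\le k$,
$$z_j^w\ge dP/16-\sigma S^2/A\ge P^2/(32A).$$
If $P^2\ge32A$, then $v^w_j=1$ on iterations of total weight at least $S/2$. So $y_k^w\ge S/(2A)$, and the gap is at least $P^2/(256A^2)-1/A$. For $P^2<32A$ this bound is trivial.

In all cases $\mathcal W_k\ge P^2/(256A^2)-1/A$. Since $1/A\le4\mathcal W_k$, the claim follows. ∎

### B. Proof of Theorem 1

Write $A=A_k$ and $R=R(k)$. Let $\epsilon$ be a sufficiently small absolute constant, and put $\lambda=\epsilon^{10}$ and $\eta=1/100$. Until the last paragraph, $c$, $C$, and the constants in $O(\cdot)$ do not depend on $\epsilon$. By Lemma A.3, we may assume
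$$A\ge\epsilon^{-24},\qquad a_t\le\epsilon^{11}A/\sqrt R\quad\text{whenever }t\le k\text{ and }A_t\ge A/2.\tag{7}$$

Among the indices $t\le k$ with $A_t\ge(1-\epsilon^2)A$, let $t_0$ maximize $a_t-\epsilon^8A_t/\sqrt R$. Comparison with the first such index gives $A_{t_0}\le(1-\epsilon^2+2\epsilon^3)A$. Put $b=\max\{a_{t_0},\sqrt A/\epsilon\}\le\epsilon^{11}A$. Maximality also gives
$$a_t\le2b+2\epsilon^8(A_{t-1}-A_{t_0})/\sqrt R\qquad(t_0<t\le k).\tag{8}$$
Thus $a_t\le3b$ as long as $A_{t-1}-A_{t_0}\le\epsilon^{-7}b$. Steps 1 and 2 below use weight $O(\epsilon^{-6}b)$ after $t_0$. They therefore stay in this range and leave weight at least $\epsilon^2A/2$.

**The game.** Let $\mathcal H=L^2[2,3]$, let $\mathbf 1$ be the constant function one, and let $H$ be multiplication by $\omega^2$. The spectrum of $H$ is $[4,9]$. Player 1 chooses $u\in[0,1]$, and player 2 chooses $(w,f)$ in the unit ball of $\mathbb R\times\mathcal H$. Both start at zero. The potential is
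$$\Phi=-u/A+\varphi(\ell)+U(f),\qquad \ell=u-\bar u-\epsilon w-\epsilon^2\langle\mathbf 1,f\rangle.$$
Here $\varphi(0)=0$ and $\varphi'(s)=\min\{F,s_+\}$, with $F>0$ chosen below. The number $\bar u$ is the value of $y_{t_0-1}$ in (6). By (7), $\sum_{i\le k}a_i^2\le(\frac14+\epsilon^{11})A^2$, so $\frac12-\epsilon\le\bar u\le\frac58+\epsilon$.

We first prescribe the gradients of $U$ along a run, and construct $U$ in Step 5. Up to an iteration $T_0$ defined in Step 2, every message has lag one and the prescribed gradient at $f$ is $\lambda Hf$.

**Step 1: the bounce.** Through iteration $t_0$, player 1 follows (6) and player 2 stays at zero. Define the impulse $I_t=\sum_{j\le t}a_j\varphi'(\ell(x_{j-1}))$ and the depth $P_t=A_t\ell(y_t)$. Whatever player 2 does,
$$\ell(v_t)=(1-I_t)_+-\bar u+O(\epsilon)\in[-1,1]\qquad(t\ge t_0-1).$$
For $t\ge t_0$, we also have
$$P_t=\sum_{j=t_0}^ta_j\ell(v_j),\qquad A_t\ell(x_t)=P_{t-1}+a_t\ell(v_{t-1}).$$

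*Case $b=a_{t_0}$.* Take $F=b/(8A)$. Both $\ell(v_{t_0-1})$ and $\ell(v_{t_0})$ are at least $1/3$. Hence $A_t\ell(x_t)\ge b/3-b/8$, and so $\ell(x_t)\ge F$, whenever $0\le A_t-A_{t_0}\le b/8$. At the first iteration beyond this range, $I_t\ge b^2/(64A)\ge1$.

*Case $b>a_{t_0}$.* Take $F=\epsilon/b$ and put $s_t=F(A_t-A_{t_0-1})$, whose increments are at most $3\epsilon$. Since $I_t\le s_t$, for $s_t\le3/5$ we have
$$FP_t\ge\tfrac38s_t-\tfrac12s_t^2-O(\epsilon)\ge s_t/15-O(\epsilon).$$
Furthermore, $F|A_t\ell(x_t)-P_t|\le6\epsilon$ and $F^2A=\epsilon^4$. Thus $\ell(x_t)\ge F$ whenever $C\epsilon\le s_t\le3/5$. At the first iteration beyond this range, $I_t\ge3/5-O(\epsilon)$.

In both cases, $\ell(v_t)\le-1/20$ from then on. The weight used so far is $O(b)$ in the first case and $O(b/\epsilon)$ in the second. After a further weight of the same order, $P_t$ is negative, and so is every later $\ell(x_t)$. Therefore $I_t$ equals a constant $I$ from some iteration $t_1$ onward, and
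$$A_{t_1}-A_{t_0}=O(b/\epsilon),\qquad \tfrac12\le\frac{\epsilon^2b^2}{2A}\le I\le\frac{Cb^2}{A}.\tag{9}$$

**Step 2: free oscillation.** In Steps 2–5, $x_t,y_t,z_t,v_t$ denote the $\mathcal H$-components. From $t_1$ onward, the dual $w$-coordinate equals $\epsilon I$, so
$$v_t=\frac{z_t}{m(\|z_t\|)},\qquad m(Z)=\max\big\{1,\sqrt{\epsilon^2I^2+Z^2}\big\}.$$
Set $m_*=m(0)$, $Z_*=\epsilon^2I/\sqrt2$, $\rho_*=Z_*/\sqrt{\lambda Am_*}$, and $\nu_*=\sqrt{\lambda/(Am_*)}$. Since $\epsilon I\le m_*\le2I$, (9) gives
$$c\epsilon^5\le\nu_*b\le\epsilon^3,\qquad b/A=O(\epsilon^2\rho_*),\qquad Z_*/m_*\ge c\epsilon^2.\tag{10}$$

Define the curve $\gamma(\theta)(\omega)=\sqrt2\sin(\omega\theta)/\omega$, which solves $\gamma''=-H\gamma$. Let $\kappa(s)=\int_2^3\cos(\omega s)\,d\omega$, and note that $\sup_{s\ge1/4}\kappa(s)<1$. Product-to-sum formulas and integration by parts give, for $\theta\ge1/\epsilon$ and $\theta'\ge0$,
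$$
\begin{gathered}
\langle H\gamma(\theta),\gamma(\theta')\rangle=\kappa(\theta-\theta')+O(\epsilon),\\
\|\gamma'(\theta)\|^2=1+O(\epsilon),\qquad\langle H\gamma(\theta),\gamma'(\theta)\rangle=O(\epsilon),\\
\|H\gamma(\theta)\|^2=\tfrac{19}3+O(\epsilon),\qquad\langle H\gamma'(\theta),\gamma'(\theta)\rangle=\tfrac{19}3+O(\epsilon).
\end{gathered}\tag{11}
$$

For $t\le t_1$, the bound $\|v_t\|\le1$ shows that $x_t$ and $y_t$ are $O(b/(\epsilon A))$, hence $O(\epsilon\rho_*)$. It follows that
$$z_{t_1}=\epsilon^2I\mathbf 1+O\big(\lambda b^2/(\epsilon^2A)\big)=Z_*\big(\gamma'(0)+O(\epsilon)\big).$$

Put $\vartheta_t=\nu_*(A_t-A_{t_1})_+$. Let $T_0$ be the first index with $\vartheta_t\ge1/\epsilon$, and let $\theta_0=\vartheta_{T_0}$. By (10), this uses weight $O(\epsilon^{-6}b)$.

While $(\xi,\zeta)=(y_t/\rho_*,z_t/Z_*)$ stays bounded, we have $m(\|z_t\|)=m_*(1+O(\epsilon^2))$. Also $x_t-y_t=O(b/A)=O(\epsilon^2\rho_*)$. Thus an iteration $t\in(t_1,T_0]$, with $h=\nu_*a_t\le3\epsilon^3$, changes $(\xi,\zeta)$ by
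$$h(\zeta,-H\xi)+O(\epsilon^2h+a_t/A).$$
The exact flow of $(\xi,\zeta)'=(\zeta,-H\xi)$ preserves the norm $(\langle H\xi,\xi\rangle+\|\zeta\|^2)^{1/2}$. The local errors therefore add, and their total is $O(\epsilon)$. This also maintains boundedness. Consequently,
$$x_t,\,y_t=\rho_*\big(\gamma(\vartheta_t)+O(\epsilon)\big)\quad(t\le T_0),\qquad z_{T_0}=Z_*\big(\gamma'(\theta_0)+O(\epsilon)\big).\tag{12}$$

**Step 3: prescribing the remaining feedback.** Define
$$\mathcal K(z)=\int_0^{\|z\|}\frac{s\,ds}{m(s)},\qquad\mathcal E(Z)=\int_0^Z\frac{s\,ds}{m(s)}+\frac{Z^2}{2m(Z)}.$$
Both $m(Z)$ and $Z/m(Z)\le1$ are nondecreasing. This has three consequences.

- The function $\log m$ is $1$-Lipschitz in $\log Z$.
- The function $\mathcal K$ is convex and $v_t=\nabla\mathcal K(z_t)$. Its gradient is $1/\underline m$-Lipschitz on any segment where $m(\|z\|)\ge\underline m$.
- We have $Z^2/m(Z)\le\mathcal E(Z)\le\frac32Z^2/m(Z)$, and $1\le d\log\mathcal E/d\log Z\le2$ almost everywhere.

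We divide the remaining iterations into *rounds* $(T_r,T_{r+1}]$, ending at $T_n=k$. Start with $p_0=0$. Given $T_r,\theta_r,p_r$, write $\bar y_r=y_{T_r}$, $\bar z_r=z_{T_r}$, $q_r=x_{T_r}$, and $o_r=q_r-\bar y_r$. Define the energy and its associated scales by
$$
\begin{gathered}
E_r=A_{T_r}\big(\tfrac\lambda2\langle H\bar y_r,\bar y_r\rangle+p_r\big)+\mathcal K(\bar z_r),\qquad Z_r=\mathcal E^{-1}(E_r),\\
M_r=m(Z_r),\qquad W_r=Z_r^2/M_r,\qquad\rho_r=\sqrt{W_r/(\lambda A)},\\
\mu_r=M_r/m(\|\bar z_r\|),\qquad\nu_r=\mu_r\sqrt{\lambda/(AM_r)}.
\end{gathered}
$$
Let $\xi_r=\bar y_r/\rho_r$, $\zeta_r=\bar z_r/Z_r$, and $\chi_r=\min\{1,(\theta_r-\theta_0-1)_+\}$. We prescribe the gradient of $U$ at $q_r$ to be
$$g_r=\lambda Hq_r+e_r,\qquad e_r=\chi_r\lambda\rho_r\big[(\mu_r-1)H\xi_r+\zeta_r-\gamma'(\theta_r)\big].$$

Let $T_{r+1}\le k$ be the largest index such that $(T_r,T_{r+1}]$ lies in one epoch and
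$$h_r:=\nu_rS_r\le\epsilon,\qquad\text{where }S_r=A_{T_{r+1}}-A_{T_r}.$$
Deliver all messages of this round at $T_{r+1}+1$. Definition 2 makes these lags permissible, and every iteration of the round uses $g_r$. Finally, with $\delta_r=\bar y_{r+1}-\bar y_r$, put
$$\theta_{r+1}=\theta_r+h_r,\qquad p_{r+1}=p_r+\langle e_r,\delta_r\rangle+\eta\chi_r\lambda\rho_r^2h_r^2.\tag{13}$$

**Step 4: growth of the energy.** Let $\mathrm{err}_r=\|\xi_r-\gamma(\theta_r)\|+\|\zeta_r-\gamma'(\theta_r)\|$. We prove by induction that
$$E_r>0,\qquad M_r\le\epsilon^2\lambda A,\qquad\mathrm{err}_r\le\sqrt\epsilon,\qquad\|o_r\|\le\epsilon\rho_r.\tag{14}$$
We also prove that each round is nonempty, and that it either has $h_r\ge\epsilon/2$, ends an epoch, or ends at $k$.

By (11) and (12), $Z_0/Z_*$ and $\rho_0/\rho_*$ are $1+O(\epsilon)$. So $\mathrm{err}_0=O(\epsilon)$, $o_0=O(\epsilon^2\rho_0)$, and $M_0=O(b^2/A)=O(\epsilon^{22}A)$. Thus (14) holds at $0$. Set $h_{-1}=\epsilon$.

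Assume (14) through index $r$. Parts (a)–(c) below apply equally to all earlier rounds. Part (d) uses only those earlier rounds to establish the assertions about the length of round $r$.

*(a) Motion in one round.* We have $\mu_r=1+O(\mathrm{err}_r+\epsilon)$ and $g_r=\lambda\rho_r(H\gamma(\theta_r)+O(\sqrt\epsilon))$. The definitions and (14) give
$$S_r\lambda\rho_r=\frac{Z_rh_r}{\mu_r},\qquad\frac{S_rZ_r}{A\,m(\|\bar z_r\|)}=\rho_rh_r,\qquad\frac{S_r}{A}=O(\epsilon h_r).$$
Hence $z_t=\bar z_r+O(Z_rh_r)$ throughout the round. Using $A_{T_{r+1}}\delta_r=\sum_ta_tv_t-S_r\bar y_r$ and $x_t-y_t=(a_t/A_t)(v_{t-1}-v_t)$, we obtain
$$\delta_r=\rho_rh_r\big(\zeta_r+O(\epsilon)\big),\qquad o_{r+1}=O(\rho_rh_r^2).\tag{15}$$

*(b) Energy in one round.* Apply Lemma A.2 with $Q=\lambda H$. By $\sum_ta_t^2\le S_r^2$, (11), and (15),
$$
\begin{gathered}
0\le\Gamma\le\big(\tfrac{19}6+O(\sqrt\epsilon)\big)W_rh_r^2,\\
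\tfrac\lambda2A_{T_{r+1}}\langle H\delta_r,\delta_r\rangle=\big(\tfrac{19}6+O(\sqrt\epsilon)\big)W_rh_r^2.
\end{gathered}
$$
The term multiplied by $S_r$ in that lemma is $O(W_r/A)$, because $\frac\lambda2\langle H\bar y_r,\bar y_r\rangle+p_r=(E_r-\mathcal K(\bar z_r))/A_{T_r}$. The contribution of $o_r$ is $O(W_rh_{r-1}^2h_r)$. Therefore
$$\frac{E_{r+1}-E_r}{W_r}=\Lambda_rh_r^2+O\big(h_{r-1}^2h_r+S_r/A\big),\qquad\eta\chi_r-O(\sqrt\epsilon)\le\Lambda_r\le4.\tag{16}$$
In particular, each of $E_r,Z_r,M_r,W_r,\rho_r$ changes by a factor $1+O(\epsilon h_r)$. With (15), this proves the first and last parts of (14) at $r+1$.

Next, $W_jh_j^2\le M_jh_j^2=O(\lambda S_j^2/A)$ and $\sum_jS_j\le\epsilon^2A$. Summing (16) yields
$$\max_{j\le r+1}E_j\le C(E_0+\epsilon^4\lambda A)+C\epsilon^2\max_{j\le r}E_j.$$
Since $E_0=O(\epsilon^{22}A)$, we get $E_{r+1}=O(\epsilon^4\lambda A)$. The inequality $m(Z)\le m_*+Z$ gives $M_{r+1}\le\max\{2m_*,4E_{r+1}\}$. This proves the second part of (14).

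*(c) Tracking the curve.* Put $X_r=\xi_r-\gamma(\theta_r)$ and $Y_r=\zeta_r-\gamma'(\theta_r)$. When $\chi_r=1$, parts (a), (b), and the definition of $e_r$ give
$$
\begin{aligned}
X_{r+1}&=X_r+h_rY_r+O(\epsilon h_r),\\
Y_{r+1}&=Y_r-h_r(HX_r+Y_r)+O(\epsilon h_r).
\end{aligned}\tag{17}
$$
Here we used $(\mu_r^{-1}-1)Y_r=O(\epsilon)$. When $\chi_r<1$, there is an additional error $O(h_r\,\mathrm{err}_r)$. Such rounds have total $h$-length at most $3$, so the discrete Grönwall inequality keeps $\mathrm{err}$ of order $\epsilon$ through them.

The form $V=\langle HX,X\rangle+\langle X,Y\rangle+\|Y\|^2$ is equivalent to $\|X\|^2+\|Y\|^2$. It satisfies $V'=-V$ along $X'=Y$, $Y'=-HX-Y$. So (17) implies
$$\sqrt{V_{r+1}}\le(1-h_r/4)\sqrt{V_r}+C\epsilon h_r.$$
Thus $\mathrm{err}_{r+1}=O(\epsilon)$ uniformly in $r$, which completes (14).

*(d) Summing over rounds.* The rounds with $\chi_i<1$ have $\sum h_i^2\le3\epsilon$. Since $W_i/E_i\in[2/3,1]$, taking logarithms in (16) and summing gives
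$$\log\frac{E_r}{E_j}\ge\frac\eta2\sum_{i=j}^{r-1}h_i^2-O(\epsilon)\qquad(j\le r).\tag{18}$$
Comparison with the integral of a decaying exponential now yields
$$\sum_{j<r}h_j^2E_j\le CE_r,\qquad\sum_{j<r}h_j^2\sqrt{E_j}\le C\sqrt{E_r}.$$
At most $R$ rounds have $h_j<\epsilon/2$. Use Cauchy–Schwarz and the first inequality for these, and the second inequality for the others. This gives $\sum_{j<r}h_j\sqrt{E_j}\le C\epsilon^{-1}\sqrt{RE_r}$.

By (18) and (10), $Z_j/M_j\ge c\epsilon^2$, so $M_j\le C\epsilon^{-4}E_j$. Therefore
$$\sqrt{\lambda/A}\,(A_{T_r}-A_{T_0})=\sum_{j<r}\frac{h_j\sqrt{M_j}}{\mu_j}\le C\epsilon^{-3}\sqrt{RE_r}.\tag{19}$$

Let $T_r<t\le k$ satisfy $\nu_r(A_{t-1}-A_{T_r})\le\epsilon$. By (8), $a_t\le3b+2\epsilon^8(A_{t-1}-A_{T_0})/\sqrt R$. Using (10), (19), and $E_r\le\frac32M_r$, we get
$$\nu_ra_t\le C\epsilon^3+2\epsilon^8(C\epsilon^{-3}+\epsilon)\le\epsilon/2.$$
So round $r$ is nonempty, and the constraint $h_r\le\epsilon$ cannot stop it before $h_r\ge\epsilon/2$. The induction is complete.

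Taking $r=n$ in (19), and recalling that $A-A_{T_0}\ge\epsilon^2A/2$, gives
$$E_n\ge c\,\epsilon^{20}A/R.\tag{20}$$

**Step 5: realizing the feedback.** We verify (5) for the data
$$\big(q_r,\ e_r,\ \hat p_r=p_r+\langle e_r,o_r\rangle\big)\quad(0\le r<n),\qquad(x_t,0,0)\quad(t<T_0).$$

We now know that $\mathrm{err}_r=O(\epsilon)$. By (11), throughout round $r$ the cosine of the angle between $g_r$ and $z_t$ is $O(\epsilon)$. Hence iteration $t$ changes $\log m(\|z_t\|)$ by $O(\epsilon a_t\|g_r\|/Z_r)$. Two facts follow. First, $\mu_{r+1}-\mu_r=O(\epsilon h_r)$. Second, $o_{r+1}$ is a scalar multiple of $g_r+O(\epsilon\|g_r\|)$, so
$$\langle o_r,\gamma'(\theta_r)\rangle=O(\epsilon\|o_r\|)\qquad(r\ge1).\tag{21}$$
The first fact, part (c), and the definition of $e_r$ give
$$e_r=O(\epsilon\lambda\rho_r),\qquad e_{r+1}-e_r=O(\epsilon\lambda\rho_rh_r).\tag{22}$$
By (11), the terms of $E_r$ other than $A_{T_r}p_r$ sum to $\mathcal E(Z_r)+O(\epsilon W_r)$. Since $E_r=\mathcal E(Z_r)$ by definition,
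$$p_r,\ \hat p_r=O(\epsilon\lambda\rho_r^2).\tag{23}$$

Both $e_r$ and $\hat p_r$ vanish when $\theta_r\le\theta_0+1$. It therefore suffices to check pairs whose later point is some $q_s$ with $\theta_s>\theta_0+1$.

*Nearby pairs.* Suppose the earlier point is $q_r$ and $\vartheta:=\theta_s-\theta_r\le1/4$. By (15), $o_s=O(\epsilon\rho_r\vartheta)$ and
$$q_s-q_r=\rho_r\big(\gamma(\theta_s)-\gamma(\theta_r)\big)-o_r+O(\epsilon\rho_r\vartheta).$$
Since $\|\gamma''\|\le2.6$ here, this differs from $\rho_r\vartheta\gamma'(\theta_r)-o_r$ by at most $\rho_r\vartheta/3$. Then (21) gives $\|q_s-q_r\|\ge\rho_r\vartheta/2$.

By (22), $e_s-e_r=O(\epsilon\lambda\rho_r\vartheta)$. By (13),
$$\hat p_s-\hat p_r-\langle e_r,q_s-q_r\rangle=\sum_{j=r}^{s-1}\big[\langle e_j-e_r,\delta_j\rangle+\eta\chi_j\lambda\rho_j^2h_j^2\big]+\langle e_s-e_r,o_s\rangle.$$
Its absolute value is at most $(\eta+O(\epsilon))\lambda\rho_r^2\vartheta^2$. Exchanging $r$ and $s$ changes this absolute value by at most $|\langle e_s-e_r,q_s-q_r\rangle|=O(\epsilon\lambda)\|q_s-q_r\|^2$. Since $4\eta<1/8$, (5) holds in both orders.

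*Distant pairs.* In every other pair, (12) and (18) show that the earlier point has the form $q=\rho(\gamma(\theta)+O(\epsilon))$, with $0\le\theta\le\theta_s-1/4$ and $0<\rho\le(1+O(\epsilon))\rho_s$. By (11),
$$\langle H\gamma(\theta_s),q_s-q\rangle=\rho_s-\rho\,\kappa(\theta_s-\theta)+O(\epsilon\rho_s)\ge c\rho_s.$$
Hence $\|q_s-q\|\ge c\rho_s$, and (5) follows from (22) and (23).

**Conclusion.** Take $G$ from Lemma A.1 and set
$$U(f)=\tfrac\lambda2\big(\langle Hf,f\rangle-\|f\|^2\big)+G(f).$$
This function is convex, is $10\lambda$-smooth, and has all the prescribed gradients. By induction on $t$, algorithm (1) produces the constructed run. The potential is convex and $3$-smooth, and the diameter is $\sqrt5$.

Restrict player 2 to the span of the at most $k$ partial gradients it uses. The run is unchanged, and the total dimension is now at most $k+1$.

The origin is a data point, so $G(0)=0$ and $\nabla G(0)=0$. Thus $G\ge0$ and $\Phi(0)=0$. The final gap is therefore at least
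$$\tfrac32\lambda\|\bar y_n\|^2-1/A\ \ge\ cE_n/A-1/A\ \ge\ c\,\epsilon^{20}/R-1/A,$$
where the last step is (20). Since $1/A\le4\mathcal W_k$ and $\epsilon$ is an absolute constant, $\mathcal W_k\ge c/R$. ∎

### C. Proof of Theorem 2

We use the averaging argument of [11], [12] and bound the delay error along the path of the iterates, as in [1]. Let $\hat g_t$ stack the gradients used at iteration $t$, and let $x_*$ minimize $\Phi$. By convexity,
$$A_t\Phi(y_t)-A_{t-1}\Phi(y_{t-1})-a_t\Phi(x_*)\le a_t\langle\nabla\Phi(y_t),v_t-x_*\rangle,$$
where the second term is absent for $t=1$.

The point $v_t$ minimizes $\frac12\|x-x_0\|^2+\sum_{j\le t}a_j\langle\hat g_j,x\rangle$ over $\mathcal X$. This minimum grows by at least $a_t\langle\hat g_t,v_t\rangle$ from $t-1$ to $t$. Hence $\sum_{t\le k}a_t\langle\hat g_t,v_t-x_*\rangle\le\Delta^2/2$, and
$$A_k\big(\Phi(y_k)-\Phi(x_*)\big)\le\frac{\Delta^2}2+\Delta\sum_{t\le k}a_t\|\hat g_t-\nabla\Phi(y_t)\|.$$

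For $t\in\mathcal I_j$, every $s^i(t)$ is at least $\tau_{j-1}$. The path $x_{\tau_{j-1}},y_{\tau_{j-1}},\dots,x_t,y_t$ has length at most
$$2\Delta\sum_{l=\tau_{j-1}}^t\frac{a_l}{A_l}\le2\Delta\,\frac{B_{j-1}+B_j}{A_{\tau_{j-1}}}.$$
The vector $\hat g_t-\nabla\Phi(y_t)$ is a sum, over the edges of this path, of coordinate projections of gradient differences. Its norm is thus at most $L$ times the length of the path. This proves (3).

For the stated sequence, $B_j\le5j/(4L)$, and $A_t\ge j^2/(16L)$ on $\mathcal I_j$. Since $a_t\le j/(4L)$ for $t\ge2$, we have $a_t^2/A_t\le1/L$; for $t=1$ there is equality. Each summand in (3) is at most $C/L$, and $A_k\ge R(k)^2/(16L)$. ∎

### D. Proof of Theorem 3

Since $A_{\tau_j}\sim Bj$, the upper bound follows from (3). For the lower bound, give message $\tau_j$ lag zero and deliver the other messages of $\mathcal I_j$ at $\tau_{j+1}$. All of epoch $j$ then uses the gradient at $q_j=x_{\tau_j}$.

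**The first player.** First run (1) on $\frac\lambda2x^2$ over $[-1,1]$, with $\lambda\in[3/B,4/B]$. The estimates below hold as $j\to\infty$, uniformly in $\lambda$ and $x_0$. Their constants may depend on $\mathbf a$ and on the epochs.

Write $y,z,v,A$ for the values at $\tau_j-1$, and mark those at $\tau_{j+1}-1$ by $+$. Put
$$\mathcal K(z)=\int_0^z\Pi_{[-1,1]}(s)\,ds,\qquad E_j=\tfrac\lambda2Ay^2+\mathcal K(z),\qquad\tilde E_j=E_j-yz.$$
Apply Lemma A.2 with $Q=\lambda$, $e=0$, $p=J=0$, and $o=q_j-y=(a_{\tau_j}/A_{\tau_j})(v-y)$. Both $o$ and $\delta$ are $O(1/j)$, so $E_{j+1}-E_j\le O(1/j)$. Hence $E_j$ and $z$ are $O(\log j)$, while $y$ and $q_j$ are $O(\sqrt{\log j/j})$. In particular, $yz\to0$, and the lemma also gives $E_{j+1}-E_j\to0$.

Suppose $0<E_j\le1/8$. Then $|z|\le\sqrt{2E_j}\le1/2$, and $y,q_j=O(\sqrt{E_j/j})$. For large $j$ the projection is therefore inactive throughout the epoch. Up to errors $O(E_jj^{-3/2})$,
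$$
\begin{aligned}
E_{j+1}-E_j&=\frac{\lambda z^2}{A}\Big(\frac{B_j^2}2-a_{\tau_j}B_j\Big)-\frac{\lambda y^2}2\Big(B_j+\lambda\sum_{t\in\mathcal I_j}a_t^2\Big),\\
y^+z^+-yz&=B_jz^2/A-\lambda B_jy^2.
\end{aligned}
$$
Using $3\le\lambda B\le4$ and $\limsup a_t\le B/16$, we find
$$\tilde E_{j+1}-\tilde E_j\ge B\Big(\frac5{16}\frac{z^2}A+\frac38\lambda y^2\Big)-o(E_j/j).$$
In this regime $\tilde E_j=(1+o(1))E_j$. So there is a $j_0$ such that
$$j\ge j_0,\quad0<E_j\le\tfrac18\quad\Longrightarrow\quad\tilde E_{j+1}\ge\Big(1+\frac1{2j}\Big)\tilde E_j>0.\tag{24}$$

For small $x_0>0$, the projection is inactive before $\tau_{j_0}$. Then $z_{\tau_{j_0}-1}/x_0$ is a polynomial in $\lambda$ with constant term one. Fix $\lambda$ outside its roots, and fix such an $x_0$. Then $E_{j_0}>0$.

By (24), $E_j$ exceeds $1/8$ infinitely often. Whenever it does, $\tilde E_{j+1}\ge1/8-o(1)$, and at all other large indices $\tilde E_j$ increases. Hence $E_j\ge1/10$ for all large $j$.

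Without any assumption on the projection, the general bounds above give
$$y^+z^+-yz=B_jvz/A-\lambda B_jq_j^2+O(j^{-5/4}).$$
Since $vz\ge\mathcal K(z)=E_j-\frac\lambda2Ay^2$, it follows that
$$\tfrac32\lambda B_jq_j^2\ge B_jE_j/A-(y^+z^+-yz)-O(j^{-5/4}).$$
The middle term telescopes, and $B_j/A\sim1/j$. Let $\Sigma_t=\sum_{l\le t}a_lq_{R(l)}^2$, and note that $\Sigma_1=a_1x_0^2>0$. Summing over epochs gives a constant $c'>0$, independent of $t$, with
$$\Sigma_t\ge c'\log(1+A_t)\qquad\text{for all }t\ge1.\tag{25}$$

**The second player.** Given $k$, take (4) with the above $\lambda$, the initial point $(x_0,2)$, and
$$\sigma=\frac{\lambda c'}4\cdot\frac{\log(1+A_k)}{A_k}.$$
The Hessian has eigenvalues $0$ and $\frac{2\lambda}u(1+x^2/u^2)\le4\lambda\le L$, so the potential is convex and $L$-smooth.

As long as $u=2$, the first player follows the run just analyzed, and the second player's dual variable is
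$$z^u_t=2+\tfrac\lambda4\Sigma_t-\sigma A_t.$$
The function $\log(1+s)/s$ decreases, so (25) gives $z^u_t\ge2$ for $t\le k$. By induction, the second player stays at $u=2$ through iteration $k$. Therefore
$$\Phi(y_k)-\Phi(0,1)\ge\sigma=\Omega\big(\log R(k)/R(k)\big).$$
A dilation changes the diameter from $\sqrt5$ to $\Delta$ without changing $L$ or $\mathbf a$. ∎
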